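# Minimizing the Number of SMO Iterations by Working Set Selection Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second order information gives SMO better working sets for training support vector machines. This paper asks how close any efficient selection can come to the best sequence of working sets, when SMO starts from zero and solves its two-variable sub-problems exactly. Under the usual stopping condition, with any fixed tolerance in $(0,1]$, the least number of iterations for $l$ training points is NP-hard to approximate within a factor $2^l$. This holds for three-dimensional data given in binary, with the linear or the RBF kernel. If progress is measured by the objective value, we find the order of the best ratio. For a rational positive semi-definite kernel matrix and $T\ge l$, a polynomial-time selection obtains a fraction $1-\varepsilon$ of the best $T$-iteration decrease in $O(T/\varepsilon)$ iterations. Unless P = NP, the order $1/\varepsilon$ cannot be improved for data of unrestricted dimension.

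**Keywords:** support vector machines, sequential minimal optimization, working set selection, hardness of approximation

## 1. Introduction

Let $\mathbf x_1,\dots,\mathbf x_l$ be training points with labels $y_i=\pm1$, both labels being present. Let $K$ be their kernel matrix, assumed positive semi-definite. In the signed variables $\beta_i=y_i\alpha_i$, the dual problem of the support vector machine (SVM) is

$$\min_{\boldsymbol\beta}\ f(\boldsymbol\beta)=\tfrac12\boldsymbol\beta^TK\boldsymbol\beta-\mathbf y^T\boldsymbol\beta\qquad\text{subject to}\quad\sum_i\beta_i=0,\quad 0\le\alpha_i\le C. \tag{1}$$

Its optimal value $f^*$ lies in $[-lC,0)$. Sequential Minimal Optimization (SMO) (Platt, 1998) treats (1) two variables at a time.

**Algorithm 1 (SMO with arbitrary working sets)**

1. Set $\boldsymbol\beta=\mathbf 0$.
2. Choose a working set $\{i,j\}$.
3. Minimize $f$ exactly over the feasible values of $\beta_i,\beta_j$, with the other variables fixed. Return to Step 2.

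All the freedom is in Step 2. Keerthi et al. (2001) take the maximal violating pair. Fan et al. (2005) use second order information, and their selection is the one in LIBSVM. To estimate the room for further improvement, they compare it with a check of all pairs, which saves only 20% to 30% of the iterations in their experiments. A full check, however, optimizes one iteration at a time. The true limit is set by the best *sequence* of working sets.

Existing analyses do not make this comparison. Upper bounds for particular selections are given by Hush and Scovel (2003), Chen et al. (2006), List and Simon (2007, 2009), and Ramesh et al. (2023). In the other direction, Fan et al. (2005) observe that an example of Lin (2001) converges only linearly under every selection. In that example no fast sequence exists, so it does not tell us whether a fast sequence can be found when there is one.

The closest hardness results we know concern other questions. Simon (2004) shows that a general policy for larger working sets leads to an NP-hard problem within a single iteration. For pairs, a single iteration is easily optimized. Hardness of sparse approximation (Natarajan, 1995; Foster et al., 2015) limits the number of variables used, and hence says nothing about runs longer than $l$ iterations. Häggström and Hirscher (2015) prove NP-hardness for scheduling pairwise averaging steps on a graph so as to raise the value at one vertex.

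We show that very short sequences can exist while, unless P = NP, no efficient selection comes near them. The selection may use any polynomial amount of time, so it may even know an exact solution of (1) in advance.

Section 2 reviews existing selections and sets up a construction used in both lower bounds. Section 3 treats the stopping condition, and Section 4 the objective value. Section 5 gives a selection that matches the bound of Section 4 up to a constant. Section 6 discusses the scope of the results. One routine reduction is left to the Appendix.

## 2. Existing Selections and a Basic Construction

### 2.1 Existing Selections

Write $\mathbf u=-\nabla f(\boldsymbol\beta)$ and

$$a_{ij}=K_{ii}+K_{jj}-2K_{ij},\qquad b_{ij}=u_i-u_j.$$

Let $I_{\rm up}$ and $I_{\rm low}$ contain the indices whose $\beta_i$ is below its upper bound and above its lower bound, respectively. The maximal violation is

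$$V=\max\{b_{ij}\mid i\in I_{\rm up},\ j\in I_{\rm low}\}.$$

A feasible point is optimal if and only if $V\le0$. Implementations stop when $V\le\theta$, typically with $\theta=10^{-3}$. We also use the *relative error* $(f-f^*)/|f^*|$.

The maximal violating pair attains $V$. The selection of Fan et al. (2005) keeps its index $i$ and takes the $j\in I_{\rm low}$ with $b_{ij}>0$ that maximizes the score $b_{ij}^2/(2a_{ij})$. Their full check maximizes this score over all violating pairs.

We call a selection *polynomial-time* if it computes the $k$th working set in time polynomial in $k$ and the input length. For rational $K$ and $C$, each iteration multiplies a common denominator of the iterate by an integer of polynomial length. Thus $k$ iterations can be simulated exactly in time polynomial in $k$ and the input length.

### 2.2 Lengths and Gains of Steps

Order a working set so that $b_{ij}\ge0$. Step 3 raises $\beta_i$ and lowers $\beta_j$ by a *length* $\lambda$, which is the smaller of $b_{ij}/a_{ij}$ and the largest feasible length. Here $b_{ij}/0=\infty$ if $b_{ij}>0$, and $\lambda=0$ if $b_{ij}=0$. The decrease of $f$, called the *gain*, satisfies

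$$g=\lambda b_{ij}-\tfrac12a_{ij}\lambda^2\ \ge\ \tfrac12\lambda b_{ij}\ \ge\ \tfrac12a_{ij}\lambda^2. \tag{2}$$

Suppose at most $s$ steps, all with $a_{ij}\ge a>0$, have total gain at most $G$. By the Cauchy–Schwarz inequality,

$$\text{their total length is at most }\sqrt{2sG/a}. \tag{3}$$

Since $\sum_i\beta_i=0$, we also have

$$f=-\tfrac14\sum_{i,j}a_{ij}\beta_i\beta_j-\mathbf y^T\boldsymbol\beta,\qquad b_{ij}=y_i-y_j+\tfrac12\sum_k(a_{ik}-a_{jk})\beta_k. \tag{4}$$

Finally, multiplying $K$ by a positive number and dividing $C$ by the same number only rescales the iterates. Violations and relative errors are unchanged.

### 2.3 Training Sets Made of Twins

Take nonzero vectors $\mathbf d_1,\dots,\mathbf d_L$, a bound $C\ge1$, an iteration budget $s\ge1$, and an accuracy $0<\zeta\le1/10$. Put $l=2L$ and choose $H\ge2slC/\zeta$. *Twin* $t$ consists of the two points

$$\mathbf x_t^{\pm}=(\pm\mathbf d_t/2,\ tH)\quad\text{with labels }\pm1.$$

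Denote their variables by $\alpha_t^\pm$, and set

$$z_t=\tfrac12(\alpha_t^++\alpha_t^-),\qquad\Delta_t=\alpha_t^+-\alpha_t^-,\qquad\mathbf w=\sum_tz_t\mathbf d_t.$$

For the linear kernel,

$$f=\tfrac12\|\mathbf w\|^2-2\sum_tz_t+\tfrac12H^2\Big(\sum_tt\Delta_t\Big)^2,\qquad b_t\equiv u_t^+-u_t^-=2-\mathbf w^T\mathbf d_t, \tag{5}$$

and

$$u_t^\pm=\pm b_t/2\quad\text{when all the }\Delta\text{'s are zero}. \tag{6}$$

A *twin step* has a twin as its working set. Every other step is a *cross step*.

We handle both kernels at once. Call a positive semi-definite kernel *close* if its values $\tilde a_{ij}$ are within $\zeta/(lC)^2$ of those of the linear kernel. The linear kernel is close. So is $e^{-\gamma\|\mathbf x-\mathbf x'\|^2}/(2\gamma)$ for $\gamma=\zeta/(lC\max a_{ij})^2$, because

$$\big|(1-e^{-\gamma a})/\gamma-a\big|\le\gamma a^2/2\qquad(a\ge0).$$

By rescaling, the latter problem is the SVM with the RBF kernel and upper bound $C/(2\gamma)$.

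In the next lemma and in Sections 3 and 4, Algorithm 1 runs with a close kernel, and gains refer to that kernel. Its quantities carry a tilde. Quantities without a tilde belong to the linear kernel.

**Lemma 1** *In any run of at most $s$ iterations with a close kernel, the following hold.*

1. *At every feasible point, $|\tilde f-f|\le\zeta$ and $|\tilde b_{ij}-b_{ij}|\le\zeta$.*
2. *The cross steps have total length at most $\zeta$. In particular, $|\Delta_t|\le\zeta$.*
3. *Regard $b_t$ as an affine function of $z_t\in\mathbb R$, with the other $z$'s fixed. A step on twin $t$ sets $z_t$ to the projection onto $[\,|\Delta_t|/2,\ C-|\Delta_t|/2\,]$ of a value at which $|b_t|\le\zeta$. For the linear kernel this value has $b_t=0$.*

**Proof** The first claim follows from (4) and $\|\boldsymbol\beta\|_1\le lC$.

A cross step has $a_{ij}\ge H^2$, so $\tilde a_{ij}\ge H^2/2$. The total gain is at most $lC$. By (3), the cross steps have total length at most $2\sqrt{slC}/H\le\zeta$. Twin steps do not change any $\Delta_t$.

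A step on twin $t$ minimizes $\tilde f$ over the stated interval. It ends at an interior point with $\tilde b_t=0$, at the left end with $\tilde b_t\le0$, or at the right end with $\tilde b_t\ge0$. As $b_t$ is strictly decreasing in $z_t$, the third claim follows from the first. ■

## 3. Hardness under the Stopping Condition

### 3.1 A Reduction in Three Dimensions

PARTITION asks whether positive integers $\sigma_1,\dots,\sigma_n$ with sum $2S$ have a subset with sum $S$. It is NP-complete (Karp, 1972). We write $\sigma(I)=\sum_{t\in I}\sigma_t$.

Each integer will correspond to a twin that releases a load $\sigma_t$ when it is first selected. Two further twins, with nearly parallel directions, absorb the loads. Because Step 3 is exact, the selected absorber takes all the load that is waiting. Moving load between the absorbers afterwards is extremely slow, and the method cannot stop until they hold nearly equal amounts.

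**Theorem 2** *Fix a rational $\theta\in(0,1]$ and either the linear or the RBF kernel. Given an instance of PARTITION and an integer $N\ge1$, one can construct $l=2n+4$ labeled points in $\mathbb Q^3$ and rational SVM parameters with the following properties. The construction takes time polynomial in the length of the instance and $\log N$.*

1. *If a partition exists, some sequence of $l/2$ working sets ends with maximal violation at most $\theta$. For the linear kernel it ends at an optimal solution.*
2. *If no partition exists, every sequence of at most $N$ working sets ends with maximal violation greater than $1$.*

**Proof** We may assume $N\ge l$. Multiply the integers by 8, so that $S$ and all $\sigma_t$ are multiples of 4. Apply Section 2.3 with

$$s=N,\qquad\zeta=\min\Big\{\frac\theta3,\frac1{10N}\Big\},\qquad M=\Big\lceil\frac{2S+3}\zeta\Big\rceil,\qquad C=10S^2M^2,$$

and $H=2slC/\zeta$. There are $n$ *item* twins and two *absorbers* $p=n+1$ and $q=n+2$:

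$$\mathbf d_t=-\frac{\sigma_t}C\,(M,\tfrac12)\quad(t\le n),\qquad\mathbf d_p=(M,0),\qquad\mathbf d_q=(M,1).$$

Let $P=\sum_{t\le n}\sigma_tz_t/C\in[0,2S]$ be the released load. Then $\mathbf w=(M(z_p+z_q-P),\ z_q-P/2)$, and (5) gives

$$b_p=2+M^2(P-z_p-z_q),\qquad b_q=b_p-(z_q-P/2). \tag{7}$$

For an item $t$, at every feasible point,

$$b_t=2+\frac{\sigma_t}C\Big(Mw_1+\frac{w_2}2\Big)\ge2-\frac{2S}C\Big(2SM^2+\frac S2\Big)\ge\frac32. \tag{8}$$

A step on an item therefore moves $z_t$ to the right end of its interval. Let $F$ be the set of items on which a twin step has been made. By Lemma 1, $z_t\ge C-\zeta$ for $t\in F$, and $\alpha_t^\pm\le\zeta$ for the other items. Hence

$$|P-\sigma(F)|\le\zeta. \tag{9}$$

By (7) and Lemma 1, a step on $p$ or $q$ sets the corresponding variable to the projection of

$$z_p=P-z_q+\frac{2-b}{M^2}\qquad\text{or}\qquad z_q=\frac{M^2(P-z_p)+2-b+P/2}{M^2+1}, \tag{10}$$

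for some $|b|\le\zeta$. For the linear kernel, $b=0$.

*First claim.* Suppose $\sigma(I)=S$. Select the items in $I$, then $p$, then the remaining items, and then $q$. All $\Delta_t$ stay zero, and all item variables end at $C$.

Let $b'$ and $b''$ be the values of $b$ in the two absorber steps. From (10),

$$z_p=S+\frac{2-b'}{M^2},\qquad z_q=S+\frac{b'-b''}{M^2+1}.$$

At the final point, $b_q=b''$ and $b_p=b''+z_q-S$. Among the item variables, only those with negative label are in $I_{\rm up}$, and only those with positive label are in $I_{\rm low}$. Thus (6) and (8) give $V\le\max\{|b_p|,|b_q|\}\le2\zeta$, and so $\tilde V\le3\zeta\le\theta$. For the linear kernel, $b_p=b_q=0$ and the point is optimal.

*Second claim.* Along any run we maintain disjoint sets $I_p,I_q\subseteq F$, initially empty. At a step on $p$, set $I_p=F\setminus I_q$. At a step on $q$, set $I_q=F\setminus I_p$. We show that after $k\le N$ iterations,

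$$|z_p-\sigma(I_p)|\le3k\zeta,\qquad|z_q-\sigma(I_q)|\le3k\zeta. \tag{11}$$

Assume (11) for some $k<N$. An item step changes neither difference, and a cross step changes each by at most $\zeta$. At an absorber step, (9) shows that the value in (10) is within

$$3k\zeta+\zeta+\frac{2S+3}{M^2}\le(3k+2)\zeta$$

of the new subset sum. This sum lies within $\zeta$ of the interval in Lemma 1, so projection adds at most $\zeta$ to the distance. This proves (11).

Now suppose $\tilde V\le1$ after at most $N$ iterations. An item outside $F$ would be a pair with violation at least $3/2-\zeta>1$. Therefore $F$ contains all items, and $|P-2S|\le\zeta$.

By (11), the four absorber variables are below $C$, so $b_p,b_q\le1+\zeta$. In particular $b_p<2$, which by (7) gives $z_p+z_q>P$. Moreover, if an absorber $t$ has $z_t>\zeta$, both its variables are positive, and then $b_t\ge-1-\zeta$.

If $z_q-P/2\ge3$, then $z_q>\zeta$, and (7) gives $3\le b_p-b_q\le2+2\zeta$, a contradiction. If $z_q-P/2\le-3$, then $z_p>P-z_q\ge3$, and we get the same contradiction with $p$ and $q$ exchanged. Hence $|z_q-P/2|<3$, and

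$$|\sigma(I_q)-S|<3N\zeta+3+\zeta/2<4.$$

Both $\sigma(I_q)$ and $S$ are multiples of 4. Thus $\sigma(I_q)=S$, and a partition exists. ■

**Corollary 3** *Fix a tolerance $\theta\in(0,1]$ and consider rational data in three dimensions.*

1. *For the linear and RBF kernels, the least number of iterations needed to meet the stopping condition is NP-hard to approximate within a factor $2^{l^k}$, for every fixed positive integer $k$.*
2. *Unless P = NP, no polynomial-time selection meets the stopping condition in polynomially many iterations (in the input length) on all linear-kernel problems that $l/2$ iterations can solve exactly.*

**Proof** Apply Theorem 2 with a rational tolerance not exceeding $\theta$. For the first claim, take $N=l\,2^{l^k}$.

For the second, take $N=2^m$, where $m$ is the length of the PARTITION instance. The SVM problem has length polynomial in $m$, so the supposed iteration bound is below $N$ for large $m$. Simulate the selection up to that bound. It meets the stopping condition if and only if a partition exists. ■

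### 3.2 Checking All Pairs

The same construction shows, with no complexity assumption, that the full check can be arbitrarily far from the best sequence.

**Corollary 4** *For every $N$ there is a linear-kernel problem with eight points that four iterations solve exactly, but on which the full check needs more than $N$ iterations to reach $V\le1$. The same holds for the selection that maximizes the actual gain.*

**Proof** Use the construction above with two equal items. Suppose that at most one step has been made, and that it was on an item. By (5)–(8), all $|b_{ij}|\le2M^2S$. Every pair other than an item twin has $a_{ij}\ge M^2$, so its score and gain are at most $2M^2S^2=C/5$. By (8), an unused item has score and gain at least $3C/2$.

Both selections therefore take the two items first. From then on $\sigma(I_q)\in\{0,2S\}$. The proof of Theorem 2 shows that reaching $V\le1$ within $N$ iterations requires $\sigma(I_q)=S$. ■

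## 4. Hardness under the Objective Value

The problems of Section 3 can be brought to a very small relative error without finding a partition. To obtain hardness at a fixed relative error, we need many choices, a constant fraction of which must go wrong. We encode a covering problem by least squares, as is usual in sparse approximation (Natarajan, 1995; Foster et al., 2015). The new point is that exact steps keep the solution nearly integral for far more than $l$ iterations.

A *covering instance* consists of a set $\Omega$ of $5n$ elements and five-element subsets $S_1,\dots,S_L$, divided into $n$ groups, such that:

- each group has at most seven sets, and each element lies in at most seven sets;
- there are weights $\xi_t\ge0$ that sum to one over each group, and over the sets containing each element.

**Lemma 5** *There is a rational constant $\eta\in(0,1]$ for which it is NP-hard to distinguish covering instances of the following two kinds.*

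1. *Some choice of one set per group partitions $\Omega$.*
2. *Every choice of one set per group leaves at least $\eta n$ elements uncovered.*

This is a reformulation of a result of Feige (1998); see Appendix A.

**Theorem 6** *There is a constant $c>0$ such that, for every fixed $\varepsilon\in(0,c]$, it is NP-hard to distinguish linear-kernel problems of the following two kinds. The data are rational and their dimension is unrestricted.*

1. *Some sequence of at most $l/2$ working sets reaches an optimal solution.*
2. *Every sequence of at most $cl/\varepsilon$ working sets leaves a relative error greater than $\varepsilon$.*

*The same holds for the RBF kernel if "an optimal solution" is replaced by "relative error at most $\varepsilon'$", for any fixed $\varepsilon'>0$.*

**Proof** Take a covering instance and an integer $N\ge1$, to be fixed at the end. Put

$$M=\lceil500\sqrt N/\eta\rceil,\qquad\omega=\frac2{M^2+5}.$$

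Use one coordinate for each group and one for each element. Let $\mathbf g_v$ be the unit vector of group $v$, let $v(t)$ be the group of $S_t$, and let $\mathbf 1_A$ be the indicator vector of $A\subseteq\Omega$. Define

$$\mathbf d_t=\sqrt\omega\,(M\mathbf g_{v(t)}+\mathbf 1_{S_t}),\qquad\mathbf h=\sqrt\omega\,\Big(M\sum_v\mathbf g_v+\mathbf 1_\Omega\Big).$$

Then $\|\mathbf d_t\|^2=\mathbf d_t^T\mathbf h=2$ and $\|\mathbf h\|^2=2n$.

Apply Section 2.3 with $C=1$, $s=Nl\le14Nn$, and a rational $\zeta\le\omega\eta/32$. For the RBF kernel, also require $\zeta\le\varepsilon'/3$. Choose $H$ to be an integer multiple of $\sqrt\omega$. Dividing all points by $\sqrt\omega$, and adjusting $C$ or $\gamma$, then gives an equivalent problem with rational data.

Let $Z_v$ be the sum of the $z_t$ in group $v$, and let $c_e$ be the sum of the $z_t$ with $e\in S_t$. By (5),

$$f+n=\tfrac12\|\mathbf w-\mathbf h\|^2+\tfrac12H^2\Big(\sum_tt\Delta_t\Big)^2\ \ge\ \frac{\omega M^2}2\sum_v(1-Z_v)^2+\frac\omega2\sum_{e\in\Omega}(1-c_e)^2. \tag{12}$$

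The point $\alpha_t^\pm=\xi_t$ shows that $f^*=-n$. Hence $|\tilde f^*+n|\le\zeta$.

*Instances of the first kind.* The $n$ vectors $\mathbf d_t$ of a partition are orthogonal and sum to $\mathbf h$. Select their twins once each. During each step $b_t=2(1-z_t)$, so the step ends with $z_t\in[1-\zeta/2,1]$. For the linear kernel $z_t=1$, and the final point is optimal. In general $f+n\le n\zeta^2/4$, so the relative error is at most

$$\frac{n\zeta^2/4+2\zeta}{n-\zeta}\le3\zeta.$$

*Instances of the second kind.* Consider any run of at most $s$ iterations. Call the first twin step within a group its *opening step*. We show that the opening steps leave very little gain for all the other steps.

Until group $v$ is opened, only cross steps affect it. Thus its variables and $Z_v$ are at most $\zeta\le\omega$. Also $c_e\le7$ at all times. If the opening step is on twin $t$, it therefore starts with

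$$b_t=2-\omega M^2Z_v-\omega\sum_{e\in S_t}c_e\ge2-37\omega.$$

Along the step $b_t$ falls at rate 2. The step ends with $b_t\le\zeta$ or with a variable equal to 1, so its length is at least $1-19\omega$. By (2), its gain is at least

$$(1-\omega/2)(1-19\omega)^2\ge1-39\omega.$$

A group that is never opened contributes at least

$$\frac{\omega M^2}2(1-\omega)^2=(1-5\omega/2)(1-\omega)^2\ge1-39\omega$$

to (12) at the final point.

The total gain of the run is $-\tilde f\le n-(f+n)+\zeta$, evaluated at the final point. Each of the $n$ groups accounts for at least $1-39\omega$, either as an opening gain or as part of $f+n$. The steps that are not opening steps therefore gain at most $39\omega n+\zeta\le40\omega n$ in total. Every pair has $\tilde a_{ij}\ge1$, so by (3) their total length is at most $9\sqrt{\omega ns}$.

The opening steps choose at most one set per group. These sets leave uncovered a set $U\subseteq\Omega$ with $|U|\ge\eta n$. If $S_t$ meets $U$, then $z_t$ is raised only by steps that are not opening steps. A step raises the sum of these $z_t$ by at most its length, and each set has five elements. Hence

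$$\sum_{e\in U}c_e\le45\sqrt{\omega ns}\le45n\sqrt{28N}/M\le\eta n/2\le|U|/2.$$

By convexity, $\sum_{e\in U}(1-c_e)^2\ge|U|/4$. Then (12) gives $f+n\ge\omega\eta n/8$, and the relative error is at least

$$\frac{\omega\eta n/8-2\zeta}{n+\zeta}\ge\frac{\omega\eta}{32}\ge\frac{c_0}N,\qquad c_0=\frac{\eta^3}{16\cdot502^2}.$$

Finally take $c=c_0/3$ and $N=\lceil c/\varepsilon\rceil\le2c/\varepsilon$. Then $s\ge cl/\varepsilon$ and $c_0/N>\varepsilon$. ■

## 5. A Selection That Matches the Lower Bound

In this section $K$ is any rational positive semi-definite matrix, and $C$ is rational. Let $D_T$ be the largest decrease of $f$ that Algorithm 1 can obtain in $T$ iterations. We replace the set of points reachable in $T$ iterations by a convex relaxation, and then steer toward its best point.

### 5.1 A Transportation Relaxation

The numbers $\sqrt{a_{ij}}$ are distances in feature space. Choose symmetric rational numbers $r_{ij}$ with

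$$\sqrt{a_{ij}}\le r_{ij}\le2\sqrt{a_{ij}}$$

that satisfy the triangle inequality. They are obtained by rounding up and then taking shortest paths.

For a vector $\mathbf d$ with zero sum, let $W(\mathbf d)$ be the least cost of transporting its negative part to its positive part at unit costs $r_{ij}$. This is the Kantorovich–Rubinstein seminorm. An optimal plan with fewer than $l$ arcs can be found in polynomial time.

By (2), a step with gain $g$ has seminorm $\lambda r_{ij}\le\sqrt{8g}$. A point reached in $T$ iterations therefore satisfies

$$W(\boldsymbol\beta)^2\le8T\,|f(\boldsymbol\beta)|. \tag{13}$$

Estimates of this form are standard for discretized gradient flows (Ambrosio et al., 2005). Splitting a feasible direction into pair directions, as we do next, follows the idea behind rate certifying pairs (Hush and Scovel, 2003; List and Simon, 2007).

**WSS 1 (Working set selection along a transportation plan)**

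1. Before the first iteration, compute $D_1$ by checking all pairs. For each power of two $R$ with $8TD_1\le R^2\le32TlC$, minimize $f$ over the feasible points with $W(\boldsymbol\beta)\le R$. Among the minimizers satisfying $R^2\le32T|f|$, let $\bar{\boldsymbol\beta}$ have the least objective value.
2. At the current point, stop if $f(\boldsymbol\beta)\le f(\bar{\boldsymbol\beta})$. Otherwise compute $\Psi=W(\bar{\boldsymbol\beta}-\boldsymbol\beta)$ and an optimal plan with fewer than $l$ arcs. Let $\mu_{ij}>0$ be the amount it sends from $j$ to $i$.
3. Return the arc $\{i,j\}$ that maximizes
$$\frac{\mu_{ij}b_{ij}}{\mu_{ij}r_{ij}/\Psi+1/l}.$$
If $\Psi=0$, omit the first term of the denominator.

Step 1 solves polynomially many convex quadratic programs, with the transported amounts as extra variables. Each can be solved exactly in polynomial time (Kozlov et al., 1980).

### 5.2 Number of Iterations

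**Theorem 7** *For every $T\ge1$ and $\varepsilon\in(0,1)$, Algorithm 1 with WSS 1 decreases $f$ by at least $(1-\varepsilon)D_T$ within $\lceil512(T+4l)/\varepsilon\rceil$ iterations.*

**Proof** Since $0<D_1\le D_T\le lC$, Step 1 tries an $R$ with $8TD_T\le R^2<32TD_T$. By (13), its minimizer has $|f|\ge D_T$ and so passes the test. Thus $D\equiv|f(\bar{\boldsymbol\beta})|$ satisfies

$$D\ge D_T,\qquad W(\bar{\boldsymbol\beta})\le\sqrt{32TD}.$$

Consider an iterate with $\delta=f(\boldsymbol\beta)-f(\bar{\boldsymbol\beta})>0$. By convexity,

$$\sum\mu_{ij}b_{ij}=\mathbf u^T(\bar{\boldsymbol\beta}-\boldsymbol\beta)\ge\delta.$$

The denominators in Step 3 sum to at most 2. Dropping subscripts, the selected arc therefore has

$$\mu b\ge\frac\delta2\Big(\frac{\mu r}\Psi+\frac1l\Big). \tag{14}$$

A step of length $\mu$ is feasible, because $\mu\le\bar\beta_i-\beta_i$ and $\mu\le\beta_j-\bar\beta_j$. Let $\lambda$ and $g$ be the length and gain of the step actually taken.

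If $\lambda<\mu$, no bound stops the step. Then $a_{ij}>0$, and (14) gives $g=b^2/(2a_{ij})\ge\delta^2/(8\Psi^2)$. The step carries out part of the plan, so $\Psi$ does not increase.

If $\lambda\ge\mu$, then (2) and (14) give $g\ge\mu b/2\ge\delta/(4l)$. Provided $g<\delta$, the increase in $\Psi$ is at most

$$\sqrt{8g}\le g\sqrt{32l/\delta}\le\sqrt{128\,l}\,\big(\sqrt\delta-\sqrt{\delta-g}\big).$$

These increases telescope. As long as $\delta>0$, we obtain $\Psi\le\sqrt{32TD}+\sqrt{128\,lD}$, and hence $\Psi^2\le64(T+4l)D$. Since $\delta\le D$, in both cases

$$g\ge\delta^2/A,\qquad A=512(T+4l)D.$$

Each iteration thus either makes $\delta\le0$ or raises $1/\delta$ by at least $1/A$. After $k$ iterations, $\delta\le A/k$. For the stated $k$ this is at most $\varepsilon D$, so the decrease is at least $(1-\varepsilon)D\ge(1-\varepsilon)D_T$. ■

Say that a selection has *ratio $\rho$ at loss $\varepsilon$* if, given any rational problem (1) and any $T\ge l$, it decreases $f$ by at least $(1-\varepsilon)D_T$ within $\rho T$ iterations.

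**Corollary 8** *Assume P ≠ NP, and let $c$ be the constant of Theorem 6. For each fixed $\varepsilon\in(0,c]$, the best ratio of a polynomial-time selection at loss $\varepsilon$ lies between $c/\varepsilon$ and $2561/\varepsilon$.*

**Proof** Theorem 7 gives the upper bound. Suppose a polynomial-time selection had ratio $c/\varepsilon$, and run it with $T=l$ on the linear-kernel problems of Theorem 6. Within $cl/\varepsilon$ iterations it would reach relative error $\varepsilon$ on problems of the first kind, and it could not do so on those of the second. This would distinguish them in polynomial time. ■

## 6. Discussion and Conclusions

The selection of Fan et al. (2005) has no finite ratio, even at loss $1/2$. Take the linear kernel, the points $0,0,1,-1$ on the line with labels $-1,1,1,1$, and $C\ge8$. One step on the first two points gains $2C$ and is optimal. With the initial tie broken toward the last index, as in their pseudo code, their selection alternates between $\{4,1\}$ and $\{3,1\}$. It gives $f=6-8k$ after $k\ge1$ iterations, as long as $4k-2\le C$. It therefore needs more than $C/8$ iterations to gain $C$. Thus the guarantee of second order selection can be improved, and Corollary 8 says how far.

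The results have a limited scope. They are worst-case statements in exact arithmetic, and they do not conflict with the good behavior of second order selection on benchmark data. Theorem 2 uses numbers of exponential magnitude, though of polynomial length. For fixed accuracies Theorem 6 needs only polynomially bounded numbers, but its dimension grows and its constant $c$ is very small. WSS 1 shows that the lower bound is tight; it is not a practical solver, as its first step is more expensive than solving (1).

Both lower bounds rely on solving two-variable sub-problems exactly. They cover any polynomial-time look-ahead or preprocessing used to choose pairs. They do not cover methods that change the step length or direction, or that use larger working sets.

We leave three questions open: whether Theorem 2 holds in the plane, whether the order in Corollary 8 is the same for $T$ much smaller than $l$, and what the best ratio is when $C\max a_{ij}$ is bounded by a constant.

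## Appendix A. Proof of Lemma 5

Feige (1998) proves the following for some constant $\eta_0>0$, which we take to be rational. Consider formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. It is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a fraction $\eta_0$ of the clauses.

Given such a formula with $m$ variables and $5m/3$ clauses, create elements $(\phi,x,0)$ and $(\phi,x,1)$ for each occurrence of a variable $x$ in a clause $\phi$. Add two private elements for each clause. There are $n=8m/3$ groups, one for each variable and one for each clause, and $|\Omega|=40m/3=5n$.

- The group of $x$ has one set for each value $a\in\{0,1\}$. It consists of the five elements $(\phi,x,a)$.
- The group of $\phi$ has one set for each of the seven assignments $\pi$ to its variables that satisfy it. It consists of the three elements $(\phi,x,1-\pi(x))$ and the two private elements.

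Each element lies in at most seven sets. To obtain the weights $\xi$, give weight $1/2$ to both sets of each variable, and to two complementary satisfying assignments of each clause.

A satisfying assignment of the formula yields a partition of $\Omega$. Conversely, any choice of one set per group defines an assignment $a$ through the variable groups. If $a$ falsifies $\phi$, the assignment chosen for $\phi$ differs from $a$ at some variable $x$. The element $(\phi,x,1-a(x))$ is then uncovered. There are $5n/8$ clauses, so we may take $\eta=5\eta_0/8$. ■
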